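\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Instability of the Interleaved Regulator after Packet Replication and Elimination: A~Short~Proof with Two Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Time-sensitive networks protect flows against losses by replicating their packets on several paths and eliminating the duplicates. They control burstiness with interleaved regulators. Thomas, Mifdaoui and Le Boudec proved that a regulator placed directly after the elimination can have unbounded delays, even though it enforces the leaky-bucket contract that the flows obeyed before the replication. Their proof has three cases and needs a number of flows that grows with the gap between the delays of the paths. We give a short proof without cases, which repeats a single train of packets. The setting is theirs: two paths that can lose packets and whose delay bounds are not all equal, and a contract whose burst can hold a packet. The proof gives all the conclusions of their theorem, and it does so for any number of flows from two upward. This number is optimal, because the delay is bounded when there is one flow.
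\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{T}{ime-sensitive networks}, such as those of IEEE TSN and IETF DetNet, have to deliver data both reliably and within a deadline. For reliability, copies of each packet travel on different paths, and a packet-elimination function (PEF) keeps the copy that arrives first. For the deadline, traffic regulators restore the contract of each flow inside the network. The interleaved regulator (IR), which is the model of TSN asynchronous traffic shaping, does this for several flows with one first-in, first-out (FIFO) queue \cite{specht,leboudec}.

An IR that follows a FIFO system and restores the contracts that held at its input does not increase the worst-case delay of the aggregate \cite[Thm.~5]{leboudec}. However, redundant paths do not form a FIFO system. Thomas, Mifdaoui and Le Boudec showed that an IR placed directly after the PEFs can then have unbounded delays \cite[Thm.~4]{source}. This instability theorem is the subject of the present paper.

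The theorem concerns $q$ flows, each with rate $r$ and burst $b$, and two paths with delay intervals $[d_1,D_1]$ and $[d_2,D_2]$, numbered so that $D_1\le D_2$. It assumes that a packet fits in the burst, that the four delay bounds are not all equal, and that
\begin{equation}\label{eq:qmin}
  q\ \ge\ q_{\min}=\left\lfloor \frac{2r\,|d_2-D_1|^+}{b}\right\rfloor+3,
\end{equation}
where $|x|^+=\max(0,x)$. Its proof balances several timing constants against $q$, and it treats separately the cases where the two intervals are disjoint, overlap, or touch.

Our goal is to prove the whole theorem by a simpler argument. Specifically:
\begin{itemize}
\item We give one trajectory that covers all three cases and whose timing does not depend on $q$ (Theorem~\ref{thm:main}). To check it, one needs only the leaky-bucket inequality and the FIFO property of the IR.
\item The same proof replaces \eqref{eq:qmin} with $q\ge2$, the other assumptions being unchanged. It also works for every packet length up to $b$.
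\item We observe that neither $q\ge2$ nor the assumption on the delay bounds can be dropped (Proposition~\ref{prop:stable}). This follows from upper bounds of \cite{source}, for which we include direct proofs.
\end{itemize}

Section~\ref{sec:toy} shows the trajectory on a toy example. Section~\ref{sec:related} compares it with the earlier ones, and Section~\ref{sec:model} fixes the model. The results are stated in Section~\ref{sec:analysis} and proved in the Appendix. The proof of the main theorem, in Appendix~\ref{app:main}, relies only on Section~\ref{sec:model}.

\section{Illustration of the Instability on a Toy Example}\label{sec:toy}

We borrow the network of \cite[Sec.~2]{source}. Its two paths have the delay intervals $[0,1]$ and $[6,7]$, in time units (t.u.). Packets have length $1$ and $r=b=1$. Hence a flow obeys its contract exactly when its packets are at least $1$~t.u. apart. For this network, \eqref{eq:qmin} asks for $13$ flows.

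We use two flows, which take turns in sending a \emph{train} of seven packets. A new train starts every $5.75$~t.u., and its packets are sent at the offsets
\[
  0,\ 1,\ 2,\ 3,\ 4,\ 5\quad\text{and}\quad 10.5 .
\]
The slow path delivers all of them in $6$~t.u. The fast path delivers only the last one, in $1$~t.u. Table~\ref{tab:toy} lists the resulting dates.

\begin{table}[h]\centering
\caption{The First Three Trains in the Toy Example.}\label{tab:toy}
\resizebox{\linewidth}{!}{%
\begin{tabular}{c|c|l|l|l}
Train & Flow & Sent & Enters the IR & Leaves the IR\\ \hline
0 & $f_1$ & $0,\dots,5;\ 10.5$ & $6,\dots,11;\ 11.5$ & $6,\dots,12$\\
1 & $f_2$ & $5.75,\dots,10.75;\ 16.25$ & $11.75,\dots,16.75;\ 17.25$ & $12,\dots,18$\\
2 & $f_1$ & $11.5,\dots,16.5;\ 22$ & $17.5,\dots,22.5;\ 23$ & $18,\dots,24$
\end{tabular}}
\end{table}

Each flow obeys its contract at the source. The trains enter the IR one behind the other, every $5.75$~t.u. But the IR needs $6$~t.u. to release seven packets of one flow, and during this time the next train is blocked. Each train therefore waits $0.25$~t.u. longer than the previous one.

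\section{Related Work}\label{sec:related}

The IR is due to Specht and Samii \cite{specht}, and its general theory to Le Boudec \cite{leboudec}. We know of two kinds of unstable trajectories for it.

The first kind lets each flow in turn send a pair of packets. It was introduced by Thomas and Le Boudec for networks with nonideal clocks \cite[Prop.~7.3]{clocks} and was adapted to redundant paths in \cite{source}. There, the first packet of a pair takes the slow path and the second takes the fast path, so that they reach the IR too close together. A flow must then pause before its next pair, for a time that grows with the difference between the two delays. Each of the other flows fills less than $b/r$ of this pause, which is why the construction depends on their number.

The second kind is the \emph{Spring} trajectory of Thomas and Le Boudec \cite[Thm.~3]{spring}, the simplest earlier one that we know. It arranges six packets of length $b$ from three flows, which have different roles, by means of four timing constants. L\"ubeck \emph{et al.} \cite{luebeck} reproduce it in simulation, in particular with a lossless long path and a lossy short path. Spring chooses the upstream delays itself, within a range smaller than $b/r$. Hence it does not give \cite[Thm.~4]{source}, where the two FIFO paths have prescribed delay intervals that can be far apart.

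We keep two ideas from these works. One is to compress a group of packets by letting its last packet take the fast path. The other is to let the FIFO queue add up the small delays that result. Our change is to replace the pair with a long train sent as early as the contract allows, that is, with the greedy source of network calculus \cite{book}. A longer train causes the same extra delay in the IR, but it can fill the entire pause of another flow. No constant then has to be balanced against the number of flows, and the cases disappear (Table~\ref{tab:compare}). We are not aware of an earlier proof of instability with two flows.

\begin{table}[h]\centering
\caption{Comparison of the Adversarial Trajectories.}\label{tab:compare}
\resizebox{\linewidth}{!}{%
\begin{tabular}{r|c|c|c}
 & Pairs \cite{source} & Spring \cite{spring} & This paper\\ \hline
Prescribed delay intervals & yes & no & yes\\
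Flows needed & $q_{\min}\ge3$ & $3$ & $2$\\
All flows have the same role & yes & no & yes\\
Timing depends on $q$ & yes & no & no\\
Cases & $3$ & $1$ & $1$
\end{tabular}}
\end{table}

\section{System Model}\label{sec:model}

We use the model of \cite{source} and recall the parts that we need.

\subsection{Network and Flow Model}

\underline{Flows:} A flow is a sequence of \emph{data units}. Several packets can carry copies of the same data unit. A nondecreasing function $\alpha$ is an \emph{arrival curve} of a flow at some point if at most $\alpha(t-s)$ of its data crosses this point during any interval $[s,t)$.

The leaky-bucket curve is $\gamma_{r,b}(t)=rt+b$, with $r,b>0$. Packets of lengths $L_1,L_2,\dots$ observed at times $A_1\le A_2\le\cdots$ have this arrival curve, or are \emph{$\gamma_{r,b}$-constrained}, if and only if
\begin{equation}\label{eq:lb}
  L_i+\dots+L_j\ \le\ b+r\,(A_j-A_i)\qquad\text{for all } i\le j .
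\end{equation}
This is the definition, applied to the intervals that barely contain the packets $i$ to $j$ (see also \cite[Thm.~1]{leboudec}).

\underline{Paths:} A vertex $a$ is a \emph{diamond ancestor} of a vertex $n$ for a flow if all routes of the flow from its source to $n$ cross $a$, and $a$ outputs no duplicates of the flow. Every data unit that leaves $a$ is copied onto each path of its flow from $a$ to $n$.

A path can lose packets. An \emph{implementation} of a path specifies which packets it loses and how long it delays the others. As in \cite{source}, the adversary chooses the traffic at $a$ and the implementation of each path. A path with a constant delay preserves the order of its packets, including simultaneous ones.

\subsection{Model for the Functions}

\underline{PEF:} The PEF of a flow passes on the first copy of each data unit, with no delay, and discards the later copies.

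\underline{IR:} The IR stores the packets of all its flows in one FIFO queue and discards none. It releases the head packet at the earliest time at which the output of that packet's flow still satisfies \eqref{eq:lb}. The curve $\gamma_{r,b}$ is called the \emph{shaping curve} of the flow.

\section{Analysis of the Interleaved Regulator after Packet Elimination}\label{sec:analysis}

Throughout this section, $f_1,\dots,f_q$ are flows for which $a$ is a diamond ancestor of $n$. Vertex $n$ has one PEF per flow. The PEFs feed a common IR, in which every flow has the shaping curve $\gamma_{r,b}$. We write $\mathcal S$ for the system between the output of $a$ and the output of the PEFs.

\subsection{Instability with Two or More Flows}

\begin{theorem}[Instability of the IR after the PEFs]\label{thm:main}
Let $0\le d_1\le D_1$ and $0\le d_2\le D_2$. Assume that
\begin{enumerate}[(a)]
\item the flows have at least two paths $P_1,P_2$ from $a$ to $n$ in common,
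\item they are allowed to send packets of some length $\ell$ with $0<\ell\le b$,
\item the numbers $d_1,D_1,d_2,D_2$ are not all equal, and
\item $q\ge2$.
\end{enumerate}
Then one can choose the traffic at $a$, with packets of length $\ell$, and the implementation of the paths so that
\begin{enumerate}[1/]
\item every flow is $\gamma_{r,b}$-constrained at $a$,
\item for $h=1,2$, every packet delivered by $P_h$ has a delay in $[d_h,D_h]$ on this path,
\item the delay in the IR is unbounded for every flow,
\item $P_1$ and $P_2$ are FIFO,
\item $\mathcal S$ loses no data unit and is FIFO for each flow.
\end{enumerate}
\end{theorem}

Properties 1/ to 5/ are the five conclusions of \cite[Thm.~4]{source}. That theorem assumes that $b$ exceeds the minimum packet length, which gives (b), and that \eqref{eq:qmin} holds, which gives (d). It is therefore contained in Theorem~\ref{thm:main}.

The proof, in Appendix~\ref{app:main}, is the argument of Section~\ref{sec:toy} with letters in place of numbers. The IR needs a time $T$ for each train, and a new train arrives every $T-\epsilon$.

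\textbf{Application to the Toy Example:} Table~\ref{tab:toy} is the trajectory of the proof for the path delays $u=1$ and $v=6$, with $N=7$ packets per train, $T=6$ and $\epsilon=1/4$.

By taking both delay intervals equal to $[0,D_{\max}]$, we obtain the following result. It was known for three or more flows \cite[Cor.~3]{source}, \cite[Thm.~3]{spring}.

\begin{corollary}[Instability of the IR after a FIFO-per-flow system]
Let $D_{\max}>0$. Consider an IR with two or more flows, with shaping curve $\gamma_{r,b}$ and packet length $\ell\le b$. There exist a lossless, FIFO-per-flow system with delay at most $D_{\max}$ and a $\gamma_{r,b}$-constrained input for each flow, such that the IR has unbounded delays when it follows this system.
\end{corollary}

\subsection{Tightness of the Conditions}

To see that Conditions (c) and (d) are needed, we use the following description of the traffic after a PEF. The result and the idea of its proof are from \cite[Thm.~1]{source}.

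\begin{proposition}[Arrival curves after a PEF]\label{prop:pef}
Let $n$ contain a PEF for a flow $f$. Each of the following is an arrival curve of $f$ at the output of the PEF:
\begin{enumerate}[1/]
\item any arrival curve of $f$ at its input,
\item $t\mapsto\alpha(t+D-d)$, if $\alpha$ is an arrival curve of $f$ at the output of a diamond ancestor of $n$ and all delays from there to the PEF lie in $[d,D]$,
\item the min-plus convolution of finitely many such curves, where $(\alpha_1\otimes\alpha_2)(t)=\inf_{0\le x\le t}\{\alpha_1(x)+\alpha_2(t-x)\}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[The stable cases]\label{prop:stable}
Assume that every flow is $\gamma_{r,b}$-constrained at $a$ and that the delays on all paths from $a$ to $n$ lie in $[d,D]$. If $q=1$ or $d=D$, then no packet spends more than $D-d$ in the IR.
\end{proposition}

The proofs are in Appendices~\ref{app:pef} and~\ref{app:stable}. The case $q=1$ is the bound of \cite[Thm.~3]{source} for the per-flow regulator.

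Thus, if (a) and (b) hold and $P_1,P_2$ are the only paths, an adversary that respects Properties 1/ and 2/ can make the delay unbounded if and only if (c) and (d) both hold.

\textbf{Application to the Toy Example:} A flow that is alone in the regulator waits there for at most $7$~t.u. No bound exists once a second flow shares the queue.

\section{Conclusion}

The instability theorem of \cite{source} can be proved by repeating one greedy train whose last packet takes the faster path. For leaky-bucket flows on two lossy paths whose delay bounds are not all equal, this proof also shows that instability begins at exactly two flows. Hence, in this model, limiting the number of flows per IR prevents instability only if each flow has its own regulator. The other remedy of \cite[Thm.~5]{source}, which is to restore the order of the whole aggregate before the IR, is not affected.

\appendices
\section{Proofs}

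\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\underline{Constants.}
By (c), we can pick one number in $[d_1,D_1]$ and a different one in $[d_2,D_2]$. Call the smaller $u$ and the larger $v$, call the corresponding paths \emph{fast} and \emph{slow}, and let $J=v-u$. Fix an integer $N$ and a real $\epsilon$ with
\[
  N\ell\ge 2b+rJ,\qquad 0<2\epsilon<\min(J,\ell/r).
\]
Let $e_j=|j\ell-b|^+/r$, the date of the $j$-th packet of a greedy source, and let $T=e_N$. Because $\ell\le b\le(N-1)\ell$, we have $e_1=0$ and $e_{N-1}=T-\ell/r$. Also, $T\ge J+b/r$.

\underline{Trajectory.}
For $k=0,1,2,\dots$, train $k$ consists of $N$ data units of length $\ell$ of the flow $f_{1+(k\bmod q)}$. They leave $a$ at the times
\begin{equation}\label{eq:send}
  k(T-\epsilon)+\bigl(e_1,\ \dots,\ e_{N-1},\ T+J-2\epsilon\bigr).
\end{equation}
The slow path delivers every packet, with delay $v$. The fast path delivers the last packet of each train, with delay $u$, and loses the others. Any further path loses everything.

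\underline{Properties 2/ and 4/.}
Each of the two paths has a constant delay, which lies in its interval.

\underline{Property 1/.}
We have $re_j\ge j\ell-b$ and, as $\ell\le b$, also $re_i\le(i-1)\ell$. Hence $(j-i+1)\ell\le b+r(e_j-e_i)$ for $i\le j$. So the dates $e_1,\dots,e_N$ satisfy \eqref{eq:lb}. So does each train, because \eqref{eq:send} only shifts these dates and postpones the last one by $J-2\epsilon>0$.

As $q\ge2$, a flow pauses between two of its trains for at least
\[
  2(T-\epsilon)-(T+J-2\epsilon)=T-J\ \ge\ b/r .
\]
If a run of consecutive packets of the flow meets $p$ trains, add up \eqref{eq:lb} for its $p$ pieces. The $p-1$ pauses cover the $p-1$ extra terms $b$, so the run satisfies \eqref{eq:lb}.

\underline{Property 5/.}
All data units of train $k$ leave the PEFs, and thus enter the IR, at the times
\[
  v+k(T-\epsilon)+\bigl(e_1,\ \dots,\ e_{N-1},\ T-2\epsilon\bigr).
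\]
Since $e_{N-1}<T-2\epsilon<T-\epsilon$, each train arrives in order and ends strictly before the next one begins.

\underline{Property 3/.}
Let $F_k$ be the time at which the first packet of train $k$ leaves the IR. By \eqref{eq:lb} at the output of the IR, the last packet of this train leaves at least $(N\ell-b)/r=T$ later. Train $k+1$ is behind it in the FIFO queue, so $F_{k+1}\ge F_k+T$. As $F_0\ge v$, we get $F_k\ge v+kT$. The first packet of train $k$ arrived at $v+k(T-\epsilon)$, so it waits at least $k\epsilon$. Every flow has trains with arbitrarily large $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pef}}\label{app:pef}

\begin{proof}
Consider the packets that leave the PEF during $[s,t)$. They entered it during $[s,t)$, which gives 1/. They carry distinct data units, all of which left the ancestor during $[s-D,t-d)$, which gives 2/. If $\alpha_1$ and $\alpha_2$ are arrival curves at the output, cutting $[s,t)$ at $s+x$ bounds the total length of these packets by $\alpha_1(x)+\alpha_2(t-s-x)$. Taking the infimum over $x$, and repeating for further curves, gives 3/.
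\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

\begin{proof}
By Proposition~\ref{prop:pef}, each flow is $\gamma_{r,b+r(D-d)}$-constrained at the input of the IR. If $d=D$, the arrival times of each flow already satisfy \eqref{eq:lb}. By induction, every packet is then released on arrival.

Now let $q=1$. Write $A_j$, $E_j$ and $L_j$ for the arrival time, the release time and the length of the $j$-th packet that enters the IR. The constraint at $a$ implies $L_j\le b$. Put $L_{h,j}=L_h+\dots+L_j$, an empty sum being zero, and
\[
  G_j=\max_{h\le j}\bigl\{A_h+|L_{h,j}-b|^+/r\bigr\}.
\]
The constraint at the input of the IR gives $G_j\le A_j+D-d$, so it suffices to show that $E_j\le G_j$.

The sequence $(G_j)$ is nondecreasing and $G_j\ge A_j$. For $h\le i<j$, we have $|L_{h,i}-b|^+\le L_{h,i-1}$, and therefore
\[
  G_i+\frac{L_{i,j}-b}{r}\ \le\ \max_{h\le i}\Bigl\{A_h+\frac{L_{h,j}-b}{r}\Bigr\}\ \le\ G_j .
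\]
Hence, if $E_i\le G_i$ for all $i<j$, releasing packet $j$ at time $G_j$ respects its arrival time, the FIFO order and \eqref{eq:lb}. The IR releases it at the earliest such time, so $E_j\le G_j$ by induction.
\end{proof}

\end{document}
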